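\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{prf}{{\emph{Proof: }}}{\hfill QED.\medskip}

\begin{document}
\title{Explicit Permutation Arrays Exponentially Above the
Gilbert-Varshamov Bound at Distances from $n^{1/2+\epsilon}$ to
$(1-\epsilon)n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,d)$ permutation array (PA) is a set of permutations of $n$
symbols, any two of which differ in at least $d$ positions. For
every fixed $\epsilon>0$, all sufficiently large $n$ and all $d$
with $n^{1/2+\epsilon}\leq d\leq(1-\epsilon)n$, we construct $(n,d)$
PAs that exceed the Gilbert-Varshamov bound by a factor exponential
in $d$. They can be encoded, and decoded from $\lfloor d/2\rfloor$
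errors, in deterministic polynomial time. For $d=n^{\alpha}$ with
$1/2<\alpha<1$ the factor is $(2-\epsilon)^d$. For $d=\delta n$ it
is $e^{(\gamma(\delta)-\epsilon)n}$, where $\gamma$ is an explicit
function that is positive for all $0<\delta<1$. In these ranges the
published improvements, even the nonconstructive ones, are
polynomial in $n$. We replace the symbols by shorter labels that
depend on the position, protect the labels by the syndrome of an
algebraic geometry code, and store that syndrome inside the
permutation.
\end{abstract}

\section{Introduction}
The distance between two permutations of a finite set is the number
of points at which they take different values. A set of permutations
of $n$ symbols with pairwise distances at least $d$ is called a
permutation array, or an $(n,d)$ PA. If it has $M$ members, we call
it an $(n,M,d)$ PA. The largest possible $M$ is written $P(n,d)$.

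The extremal problem for $P(n,d)$ goes back to Frankl and
Deza~\cite{Frankl77}, and PAs later came into use as codes for power
line channels~\cite{Chu04}. The benchmark for their size is the
Gilbert-Varshamov bound, which comes from a greedy search and
supplies no efficient encoder or decoder. One wants to know how far
this bound can be exceeded, and whether PAs of that size can be
encoded and decoded. For ordinary codes over large alphabets,
algebraic geometry codes give an exponential improvement together
with efficient algorithms~\cite{TVZ82,SV90}. In this correspondence
we prove a result of the same kind for PAs whose distance lies
between $n^{1/2+\epsilon}$ and $(1-\epsilon)n$.

\subsection{Concepts and Notations}
Let $Z_n=\{0,1,\ldots,n-1\}$, and let $S_n$ be the set of
permutations of $Z_n$. We regard $\sigma\in S_n$ as the word in
$Z_n^n$ that has the \emph{symbol} $\sigma(i)$ at the
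\emph{position} $i$. The Hamming distance between two words is
$d(\mathbf{x},\mathbf{y})$, and $F_q$ is the field with $q$
elements.

Let $D_i$ be the number of derangements of $i$ points, and put
\[
V(n,d-1)=\sum_{i=0}^{d-1}\binom{n}{i}D_i,\qquad
G(n,d)=\frac{n!}{V(n,d-1)}.
\]
Thus $G(n,d)$ is the Gilbert-Varshamov bound. Since
$V(n,d-1)\leq\binom{n}{d-1}(d-1)!$, and $D_i\geq i!/3$ for
$i\geq2$, we have
\begin{equation}\label{eq:GV}
(n-d+1)!\leq G(n,d)\leq 3(n-d+1)!\qquad(3\leq d\leq n).
\end{equation}

\begin{defn}\label{def:eff}
A family of $(n,M,d)$ PAs is \emph{efficient} if there are
deterministic algorithms which, given $n$ and $d$, do the following
in time polynomial in $n$.
\begin{enumerate}
\item Compute $M$.
\item Map a message $u\in Z_M$ to its codeword $\sigma_u\in S_n$.
\item Recover $u$ from any $\mathbf{y}\in Z_n^n$ with
$d(\mathbf{y},\sigma_u)\leq\lfloor d/2\rfloor$.
\end{enumerate}
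\end{defn}

The word $\mathbf{y}$ need not be a permutation. Hence the third
property by itself forces
$d(\sigma_u,\sigma_{u'})\geq2\lfloor d/2\rfloor+1\geq d$ for
$u\neq u'$, since otherwise some word would be within distance
$\lfloor d/2\rfloor$ of both codewords. So in each construction it
is enough to give an encoder and a decoder.

The degrees of the polynomial running times, and the constants in
$O(\cdot)$, may depend on the parameters that are declared fixed.
Asymptotic notation refers to $n\to\infty$ and is uniform in $d$
over the range under discussion. We often use the fact that the
least prime above $x$ is $(1+o(1))x$.

\subsection{Previous Work on Lower Bounds and on Efficient PAs}
The basic estimates are the following.

\begin{prop}~\cite{Frankl77}.\label{prop:basic}
For $2\leq d\leq n$, we have $G(n,d)\leq P(n,d)\leq n!/(d-1)!$.
\end{prop}

Yang, Chen and Yuan~\cite{Yang08} applied the graph method of Jiang
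and Vardy~\cite{Jiang04} to PAs. Their bounds exceed $G(n,d)$ by a
factor of order $n$ when $d=\delta n$ with $\delta<1/2$, and by a
factor of order $d\ln n$ when $d=n^{\alpha}$ with $0<\alpha<1$.
Tait, Vardy and Verstra\"ete~\cite{Tait13} also obtained the factor
$n$, and Gao, Yang and Ge~\cite{Gao13} obtained a factor of order
$\ln n$ for fixed $d$.

The next bound was proved by Jin~\cite{Jin16} and by Wang et
al.~\cite{Wang17} for primes, and by Micheli and
Neri~\cite{Micheli19} for prime powers.

\begin{prop}~\cite{Jin16,Wang17,Micheli19}.\label{prop:coset}
If $q\geq n$ is a prime power and $2<d<n$, then
$P(n,d)\geq n!/q^{d-2}$.
\end{prop}

It follows by intersecting $S_n$ with a suitable coset of an MDS
code. By (\ref{eq:GV}), it exceeds $G(n,d)$ by a factor of at most
$n$.

The work closest to ours is~\cite{Micheli19}, which also allows
$q<n$. There the symbols are reduced modulo $q$ before the coset is
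taken, and it is pointed out that long codes of small Singleton
defect would be useful. The same reduction is used at every
position, so a whole subgroup of $S_n$ becomes invisible and needs a
second code. For $q=n/2$ this is a binary code of length $n/2$ and
distance about $d/2$. When $d\to\infty$ and $d=o(n)$, that code
costs a factor $e^{\Omega(d\ln(n/d))}$, which outweighs the factor
$2^d$ saved by the smaller field.

Decoding algorithms are known for permutation
groups~\cite{Bailey09}, for PAs obtained from distance preserving
maps~\cite{Chee12}, and for PAs of distance at least
$n-1$~\cite{Bereg26}. Goldreich and Wigderson~\cite{Goldreich23}
gave explicit PAs of linear distance and size $(n!)^{c}$ for some
constant $c>0$. Goldenberg, Habib and Karthik~\cite{Goldenberg24}
did so with $d/n$ arbitrarily close to $1$. For comparison,
$G(n,\delta n)=(n!)^{1-\delta-o(1)}$.

\subsection{Our New Results}
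Our first theorem says that the field size $q\geq n$ in
Proposition~\ref{prop:coset} can in effect be halved when $d$ is not
too small, and that this can be done with efficient PAs.

\begin{thm}\label{thm:main}
Fix $0<\epsilon<1$. There is a constant $C$ such that, for all
sufficiently large $n$ and all $d$ with
$C\sqrt n\ln n\leq d\leq(1-\epsilon)n$, there are efficient
$(n,M,d)$ PAs with
\[
M\geq n!\left(\frac{2-\epsilon}{n}\right)^{d}.
\]
\end{thm}

For $0<\delta<1$ and an integer $K\geq2$, define
\[
\gamma_K(\delta)=(1-\delta)\ln\frac{e}{K(1-\delta)}
-\frac1{K-1}+\ln\frac{K}{K-1},\qquad
\gamma(\delta)=\max_{K\geq2}\gamma_K(\delta).
\]

\begin{thm}\label{thm:linear}
We have $\gamma(\delta)>0$ for all $0<\delta<1$. Fix
$0<\epsilon<1/2$. For all sufficiently large $n$ and all $d$ with
$\epsilon n\leq d\leq(1-\epsilon)n$, there are efficient $(n,M,d)$
PAs with
\[
M\geq e^{(\gamma(d/n)-\epsilon)n}\,\frac{n!}{V(n,d-1)}.
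\]
\end{thm}

\begin{thm}\label{thm:power}
Fix $1/2<\alpha<1$ and $0<\epsilon<1$. For all sufficiently large
$n$ and $d=\lceil n^{\alpha}\rceil$, there are efficient $(n,M,d)$
PAs with
\[
M\geq(2-\epsilon)^{d}\,\frac{n!}{V(n,d-1)}.
\]
\end{thm}

Each of these is in particular a lower bound on $P(n,d)$. In
Corollary~\ref{cor:all} we deduce a gain of $e^{cd}$ throughout the
range $n^{1/2+\epsilon}\leq d\leq(1-\epsilon)n$. We obtain nothing
for $d=n^\alpha$ with $\alpha\leq1/2$.

The proofs have two parts. First, we pair up the symbols in a way
that varies with the position, and record at each position only the
pair that contains its symbol. If the recorded pairs form a forest,
they almost determine the permutation, and we can generate nearly
$n!$ permutations of this kind. So a syndrome over a field of about
$n/2$ elements is enough to correct errors. This is done in
Section~II.

Second, we do not search for permutations with a prescribed
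syndrome. The encoder computes whatever syndrome it gets and writes
it into the permutation, at a cost of little more than its length.
Section~III does this by swapping intervals of positions, which
works when $d$ is polynomially smaller than $n$. Section~IV treats
larger $d$ by splitting the symbols into blocks.

Several tools are borrowed. The link between two choices per key and
acyclic graphs is familiar from perfect hashing~\cite{Czech92} and
cuckoo hashing~\cite{Pagh04}. Computing the checks after the
constrained word has been formed is the idea of reverse
concatenation~\cite{Bliss81}. The decoder of Section~IV works in
stages, as in multilevel coding~\cite{Imai77}, and we remove
randomness by limited independence~\cite{Carter79}.

\section{Syndromes and Short Labels}
We first recall what is needed about algebraic geometry codes. Each
curve below has one point at infinity, which is rational. Let
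$\mathcal{L}(\nu)$ be the space of functions that have a pole of
order at most $\nu$ there and no other pole. A nonzero function in
$\mathcal{L}(\nu)$ has at most $\nu$ zeros, and
$\dim\mathcal{L}(\nu)\geq\nu+1-g$, where $g$ is the genus.

\begin{prop}~\cite{Stichtenoth09,Shen93,Guruswami12}.\label{prop:curves}
Let $\ell$ be an odd prime, and take $F_{\ell^2}$ as the base field.
\begin{enumerate}
\item The curve $y^2=x^{\ell}+x$ has $2\ell^2-\ell$ affine rational
points and genus $(\ell-1)/2$. The pole orders of $x$ and $y$ are
$2$ and $\ell$. The monomials of pole order at most $\nu$ and degree
at most $1$ in $y$ form a basis of $\mathcal{L}(\nu)$.
\item Fix $h\geq3$. The Hermitian tower
\[
x_{i+1}^{\ell}+x_{i+1}=x_i^{\ell+1}\qquad(1\leq i\leq h-2)
\]
has $\ell^h$ affine rational points and genus $O(\ell^{h-1})$. For
$h=3$ the genus is $\ell(\ell-1)/2$. The pole order of $x_i$ is
$\ell^{h-1-i}(\ell+1)^{i-1}$. The monomials of pole order at most
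$\nu$ and degree less than $\ell$ in each of $x_2,\ldots,x_{h-1}$
form a basis of $\mathcal{L}(\nu)$.
\end{enumerate}
\end{prop}

The next lemma is the basic decoding algorithm~\cite{SV90}. We
include the short proof.

\begin{lem}\label{lem:syndrome}
Let $P_1,\ldots,P_n$ be distinct affine rational points of one of
these curves, let $q=\ell^2$, and let $w\geq0$ be an integer with
$2w+2g<n$. Put $\nu=n-2w-g-1$, and let $H$ be a full rank parity
check matrix of the code
\[
\{(f(P_1),\ldots,f(P_n)):f\in\mathcal{L}(\nu)\}.
\]
Then $H$ has at most $2w+2g$ rows. Every $\mathbf{z}\in F_q^n$ can
be recovered from its syndrome $H\mathbf{z}$ and any
$\mathbf{y}\in F_q^n$ with $d(\mathbf{y},\mathbf{z})\leq w$. Finding
$H$ and recovering $\mathbf{z}$ take time polynomial in $\ell$.
\end{lem}
\begin{prf}
Since $\nu<n$, the code has dimension at least $\nu+1-g=n-2w-2g$.
Subtract from $\mathbf{y}$ and $\mathbf{z}$ any vector with the given
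syndrome. We may then assume that $z_i=f(P_i)$ for some
$f\in\mathcal{L}(\nu)$. By linear algebra, find a nonzero
$a\in\mathcal{L}(w+g)$ and a function $b\in\mathcal{L}(n-w-1)$ with
\[
b(P_i)=y_i\,a(P_i)\qquad(1\leq i\leq n).
\]
A solution exists: as $\dim\mathcal{L}(w+g)>w$, some nonzero $a$
vanishes wherever $y_i\neq z_i$, and we can take $b=af$. For any
solution, $b-af$ lies in $\mathcal{L}(n-w-1)$ and has at least $n-w$
zeros, so $b=af$. Thus $f(P_i)=y_i$ whenever $a(P_i)\neq0$. There
are at least $n-w-g>\nu$ such points, and they determine $f$.
\end{prf}

The syndrome costs about $d\ln q$ when $w=\lfloor d/2\rfloor$ and
$g$ is small. We therefore want to describe permutations by words
over a small alphabet, one letter for each position.

\begin{defn}\label{def:scheme}
Let $A$ be a set of $m$ positions. A \emph{$(q,R,T)$ labelling
scheme} on $A$ consists of maps $\phi_{t,i}:Z_m\to Z_q$ for
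$t\in Z_T$ and $i\in A$, and a rule that assigns to each $v\in Z_R$
a bijection $\pi_v:A\to Z_m$ and a \emph{tag} $t(v)\in Z_T$. We
require that $v$ can be recovered from $t=t(v)$ and the
\emph{label word}
\[
\big(\phi_{t,i}(\pi_v(i))\big)_{i\in A}.
\]
The parameters, the maps, the rule and the recovery must be
computable in polynomial time.
\end{defn}

For an integer $i$, the reflection $j\mapsto i-j \pmod m$ of $Z_m$
has at most two fixed points, and at most $\lfloor m/2\rfloor+1$
orbits. Number the orbits from $0$ in the order of their least
elements. Let $\phi^{(m)}_i(j)$ be the number of the orbit
$\{j,i-j\}$.

\begin{lem}\label{lem:forest}
Let $m$ be sufficiently large, and let $A$ be a set of $m$ integers
with at most three in each residue class modulo $m$. There is a
$(\lfloor m/2\rfloor+1,R_m,T_m)$ labelling scheme on $A$ whose maps
are $\phi_{t,i}=\phi^{(m)}_i$. The numbers $R_m$ and $T_m$ depend
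only on $m$ and satisfy
\[
\ln R_m\geq\ln m!-O(\sqrt m\ln m),\qquad \ln T_m=O(\sqrt m\ln m).
\]
\end{lem}
\begin{prf}
We assign symbols to positions one at a time, and maintain a rooted
forest on the vertex set $Z_m$. Its roots are exactly the unassigned
symbols. At the start it has $m$ isolated vertices. Put
$k_0=\lceil\sqrt{6m}\,\rceil$.

Suppose that there are $k>k_0$ trees, and hence $k$ unused
positions. Take a smallest tree, breaking ties by the value of the
root, and let $j$ be its root. The tree has at most
$\lfloor m/k\rfloor$ vertices. So there are at most
$3\lfloor m/k\rfloor$ positions $i\in A$ for which $i-j \pmod m$ lies
in it. Choose $i$ among the first $k-3\lfloor m/k\rfloor$ unused
positions for which it does not. Set $\pi(i)=j$, and make
$i-j \pmod m$ the parent of $j$. This joins two trees, and $j$ ceases
to be a root.

When $k_0$ trees remain, assign their roots to the unused positions
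in increasing order. The tag lists these last $k_0$ assignments,
with each position given by its rank in $A$. So we can take
$T_m=m^{2k_0}$.

We read the successive choices as the digits of $v$ in a mixed
radix. For $k>k_0$ we have $3m/k^2\leq1/2$, and
$\sum_{k>k_0}k^{-2}\leq1/k_0$. Using $1-x\geq e^{-2x}$ on $[0,1/2]$,
we get
\[
R_m=\prod_{k=k_0+1}^{m}\big(k-3\lfloor m/k\rfloor\big)
\geq\frac{m!}{k_0!}\prod_{k=k_0+1}^{m}\Big(1-\frac{3m}{k^2}\Big)
\geq\frac{m!}{k_0!}\,e^{-6m/k_0}.
\]
This is the stated bound.

It remains to recover $v$. The label at each position not listed in
the tag gives one edge of the final forest, and the tag gives the
roots. The symbol at that position is the end of its edge farther
from the root. So $\pi_v$ is known. Now run the process again. At
each step $j$ is determined by the earlier steps, and the chosen
position is $\pi_v^{-1}(j)$. This gives the digits of $v$.
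\end{prf}

For large $d/n$ it pays to use still shorter labels and longer tags.
Put
\[
b_K=\ln(K-1)-1+\frac1{K-1}.
\]

\begin{lem}\label{lem:cells}
Fix an integer $K\geq2$ and $\eta>0$. There is a constant $B$ such
that, for all sufficiently large $m$, there is a $(q,m!,T)$
labelling scheme on $Z_m$ with $q\leq m/K+B$ and
$\ln T\leq(b_K+\eta)m$.
\end{lem}
\begin{prf}
Let $B$ be a large multiple of $K$. Cut the symbols into
$\lfloor m/B\rfloor$ intervals of length $B$, called cells, leaving
fewer than $B$ symbols over. Let $\psi_0,\ldots,\psi_{J-1}$ be all
the $K$-to-one maps from $Z_B$ onto $Z_{B/K}$. Let $p$ be the least
prime with $p\geq m$.

A polynomial $f$ over $F_p$ of degree less than $B$ defines labels
as follows. Regard $f(i)$ as an integer in $Z_p$. At position $i$,
the symbol with offset $j$ in cell $c$ has the label
$(c,\psi_{f(i)\bmod J}(j))$. Each leftover symbol has a label of its
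own. There are at most $m/K+B$ labels.

Let $\pi=\pi_v$ be the $v$th permutation in lexicographic order. The
permutations with the same label word as $\pi$ arise by rearranging
the symbols within the cells. Their number is $\prod_c z_c$, where
$z_c$ counts the rearrangements of cell $c$ that preserve the labels.

Suppose first that the $B$ positions holding the symbols of cell $c$
use independent uniform maps $\psi$. A rearrangement that moves $k$
symbols then preserves the labels with probability $\theta^k$, where
$\theta=(K-1)/(B-1)$. So the mean of $z_c$ is at most
\[
\sum_{k=0}^{B}\frac{B!}{(B-k)!}\,\theta^k\leq B!\,\theta^Be^{1/\theta}.
\]
Now let $f$ be uniformly random. Its values at these $B$ positions
are independent and uniform in $Z_p$. Hence, for large $m$, every
$B$-tuple of maps has probability at most
$(1/J+1/p)^B\leq2J^{-B}$. The mean of $z_c$ is therefore at most
\[
\Lambda=\lceil2B!\,\theta^Be^{1/\theta}\rceil .
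\]

By trying all $p^B$ polynomials we find one for which the average of
$z_c$ over the cells is at most $\Lambda$. For this polynomial,
$\prod_cz_c\leq\Lambda^{\lfloor m/B\rfloor}$ by the inequality of
arithmetic and geometric means. The tag consists of $f$ and the
index of $\pi$ among the permutations with its label word, written
in the mixed radix $(z_c)$. Given $f$ and the label word, the
possibilities for each cell can be listed by examining $B!$
arrangements. So the tag and the label word give $\pi$, and hence
$v$, in polynomial time.

We can take $T=p^B\Lambda^{\lfloor m/B\rfloor}$. By Stirling's
formula, $(\ln\Lambda)/B\to b_K$ as $B\to\infty$. Choosing $B$ large
enough gives the bound on $T$.
\end{prf}

\section{Improved Gilbert-Varshamov Bound by Swapping Intervals of Positions}
In this section $1/2<\beta<1$ is fixed, $n$ is sufficiently large,
and $\sqrt n\leq d\leq n^{\beta}$. Put $w=\lfloor d/2\rfloor$. We
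store each bit of the syndrome by exchanging, or not exchanging, the
contents of two long intervals of positions. Before the exchange the
first interval holds more small symbols than the second, and this
lets the decoder read the bit.

Let $\ell$ be the least odd prime with $2\ell^2-\ell\geq n$, and let
$q=\ell^2$. Then
\[
n/2+2\leq q=(1+o(1))n/2 .
\]
Apply Lemma~\ref{lem:syndrome} to the first curve of
Proposition~\ref{prop:curves}. It gives a matrix $H$ over $F_q$ with
$n$ columns and at most $d+\ell$ rows, for correcting $w$ errors.

A \emph{header} consists of a syndrome under $H$ and two tags from
Lemma~\ref{lem:forest}, for sets of at most $n$ positions. All
headers can be written with a common number
$s_0\leq d\log_2q+O(\sqrt n\ln n)$ of bits. Put
$\mu=\lceil\log_2n\rceil^2$. We protect the header by a shortened
binary BCH code of dimension $s_0$ that corrects
$\lfloor w/\mu\rfloor$ errors~\cite{MacWilliams77}. This code has
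polynomial time algorithms, and its length $s$ satisfies
\begin{equation}\label{eq:s}
s\leq s_0+\lfloor w/\mu\rfloor\lceil\log_2(n+1)\rceil
\leq d\log_2\frac n2+o(d)+O(\sqrt n\ln n).
\end{equation}
In particular $s=O(d\ln n)$.

Let $L=\lfloor n/(2s)\rfloor$, so that
$L=\Omega(n^{1-\beta}/\ln n)$. Cut the first $2sL$ positions into
consecutive intervals $I_1,I_1',\ldots,I_s,I_s'$ of length $L$. For
a set $X\subseteq Z_n$, put
\[
\Delta_j(X)=|X\cap I_j|-|X\cap I_j'| .
\]
We call $X$ \emph{biased} if $\Delta_j(X)\geq\mu$ for all
$j=1,\ldots,s$. The next lemma shows that this condition costs
little more than one bit for each pair of intervals.

\begin{lem}\label{lem:biased}
There is an integer $m_0$ with $n/3\leq m_0\leq2n/3$ such that the
number $W$ of biased sets of size $m_0$ satisfies
\[
W\geq2^{n-s}e^{-o(d)} .
\]
The numbers $m_0$ and $W$, a bijection from $Z_W$ to these sets, and
its inverse are computable in polynomial time.
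\end{lem}
\begin{prf}
Let $X$ be a uniformly random subset of $Z_n$. The variables
$\Delta_j(X)$ are independent and symmetric about $0$. Each takes
any given value with probability at most
$\binom{2L}{L}4^{-L}\leq L^{-1/2}$. So $X$ is biased with
probability at least
\[
2^{-s}\big(1-2\mu L^{-1/2}\big)^s=2^{-s}e^{-o(d)},
\]
because $s\mu L^{-1/2}=O(d\,n^{-(1-\beta)/2}\ln^4n)=o(d)$.

Let $m_0$ be the most frequent size of a biased set, taking the
least in case of a tie. Restricting to this size loses a factor of
at most $n+1=e^{o(d)}$. Since $\binom n{m_0}\geq W\geq2^{n-o(n)}$,
we have $n/3\leq m_0\leq2n/3$.

We can count the biased sets that have a given size and a given
intersection with an initial segment of $Z_n$ by dynamic programming
along the positions. The state consists of the size so far and the
partial value of the current $\Delta_j$. These counts give $m_0$,
$W$, and the lexicographic numbering in both
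directions~\cite{Cover73}.
\end{prf}

\begin{lem}\label{lem:small}
Fix $1/2<\beta<1$. For sufficiently large $n$ and
$\sqrt n\leq d\leq n^{\beta}$, there are efficient $(n,M,d)$ PAs with
\[
\ln M\geq\ln n!-d\ln\frac n2-o(d)-O(\sqrt n\ln n).
\]
\end{lem}
\begin{prf}
Put $m_1=n-m_0$. Since $m_0,m_1\geq n/3$, each residue class modulo
$m_0$ or $m_1$ contains at most three positions. So
Lemma~\ref{lem:forest} applies to every set of $m_0$ or $m_1$
positions. For a position $i$ and a symbol $j$ in $Z_n$, define
\[
\lambda_i(j)=\begin{cases}
\phi_i^{(m_0)}(j),&j<m_0,\\
\lfloor m_0/2\rfloor+1+\phi_i^{(m_1)}(j-m_0),&j\geq m_0.
\end{cases}
\]
There are at most $n/2+2\leq q$ such labels, and we identify them
with distinct elements of $F_q$. The label $\lambda_i(j)$ depends
only on $i$ and $j$, and it shows whether $j<m_0$.

\emph{Encoding.} A message is a triple $(X,v_0,v_1)$, where $X$ is a
biased set of size $m_0$, $v_0\in Z_{R_{m_0}}$ and
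$v_1\in Z_{R_{m_1}}$. Lemma~\ref{lem:forest} turns $v_0$ and $v_1$
into bijections
\[
\pi^{(0)}:X\to Z_{m_0},\qquad \pi^{(1)}:Z_n\setminus X\to Z_{m_1},
\]
with tags $t_0$ and $t_1$. Let $\rho\in S_n$ be equal to $\pi^{(0)}$
on $X$ and to $m_0+\pi^{(1)}$ outside $X$. Put
$\mathbf{z}=(\lambda_i(\rho(i)))_{i\in Z_n}$. Let $(c_1,\ldots,c_s)$
be the BCH codeword of the header $(H\mathbf{z},t_0,t_1)$. The
codeword $\sigma$ is obtained from $\rho$ by exchanging the subwords
on $I_j$ and $I_j'$ for every $j$ with $c_j=1$.

\emph{Decoding.} Let $d(\mathbf{y},\sigma)\leq w$, and put
$Y=\{i:y_i<m_0\}$. Guess $c_j=0$ if $\Delta_j(Y)>0$, and $c_j=1$
otherwise. Without errors we would have
$\Delta_j(Y)=(-1)^{c_j}\Delta_j(X)$, and each error in
$I_j\cup I_j'$ changes $\Delta_j(Y)$ by at most one. A wrong guess
thus requires at least $\mu$ errors in $I_j\cup I_j'$. So at most
$\lfloor w/\mu\rfloor$ guesses are wrong, and the BCH decoder returns
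$(c_1,\ldots,c_s)$ and the header.

Undo the exchanges in $\mathbf{y}$. This gives a word $\mathbf{y}'$
with $d(\mathbf{y}',\rho)\leq w$. The word
$(\lambda_i(y_i'))_{i\in Z_n}$ is within distance $w$ of
$\mathbf{z}$, and $H\mathbf{z}$ is known. Hence
Lemma~\ref{lem:syndrome} gives $\mathbf{z}$. From $\mathbf{z}$ we
read off $X$ and the label words of $\pi^{(0)}$ and $\pi^{(1)}$.
Together with the tags, these give $v_0$ and $v_1$.

\emph{Size.} We have $M=WR_{m_0}R_{m_1}$ and
$m_0!\,m_1!\geq n!/2^n$. By Lemmas~\ref{lem:forest}
and~\ref{lem:biased},
\[
\ln M\geq\ln n!-s\ln2-o(d)-O(\sqrt n\ln n).
\]
The lemma now follows from (\ref{eq:s}).
\end{prf}

\section{Improved Gilbert-Varshamov Bound by Splitting the Symbols into Blocks}
When $d$ is proportional to $n$, the header has more than $n$ bits,
and the method of Section~III has no room for it. We now split the
symbols into $N$ blocks of size $m$. A permutation is described by a
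word that names the block used at each position, together with $N$
permutations in $S_m$. These two parts can be chosen independently,
so the first can carry the header of the second.

Call a word in $Z_N^{Nm}$ \emph{balanced} if every letter occurs in
it exactly $m$ times.

\begin{lem}\label{lem:balanced}
Let $\ell$ be an odd prime, $N=\ell^2$ and $n'=Nm\leq\ell^3$. Let
$w\geq0$ be an integer such that
\[
k=n'-2w-2\big\lceil\sqrt{n'N}\,\big\rceil-2N\geq1 .
\]
Then $N^k$ messages can be encoded as balanced words, and decoded
from $w$ errors, in time polynomial in $n'$.
\end{lem}
\begin{prf}
Identify $Z_N$ with $F_N$, and put
$w_1=w+\lceil\sqrt{n'N}\,\rceil$. Apply Lemma~\ref{lem:syndrome},
with $w_1$ errors, to $n'$ points of the Hermitian curve, that is,
the tower with $h=3$. Here $2g<N$. So the resulting code
$\mathcal{C}$ has dimension at least $k+2$, and
$\nu=k+2N-g-1\geq\ell+1$. Thus $\mathcal{C}$ contains the words
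$\mathbf{x}_1$ and $\mathbf{x}_2$ given by the two coordinate
functions. Choose a subspace $\mathcal{C}_1\subset\mathcal{C}$ of
dimension $k$ that meets their span only in $\mathbf{0}$. The
messages are the elements of $\mathcal{C}_1$.

For a message $\mathbf{u}$, consider
$\mathbf{z}=\mathbf{u}+\xi_1\mathbf{x}_1+\xi_2\mathbf{x}_2$, where
$(\xi_1,\xi_2)$ is uniform in $F_N^2$. Distinct points of the curve
differ in some coordinate, so any two entries of $\mathbf{z}$ are
equal with probability $1/N$. If $n_c$ is the number of occurrences
of the letter $c$, then the mean of $\sum_c(n_c-m)^2$ is
\[
n'+\frac{n'(n'-1)}N-Nm^2\leq n' .
\]
The encoder tries all $N^2$ pairs and takes the first for which this
sum is at most $n'$. By the Cauchy-Schwarz inequality,
$\sum_c|n_c-m|\leq\sqrt{n'N}$. The encoder makes the word balanced
by changing at most this many entries, according to a fixed rule.

After $w$ errors, the received word is within distance $w_1$ of
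$\mathbf{z}\in\mathcal{C}$. Lemma~\ref{lem:syndrome}, with syndrome
zero, gives $\mathbf{z}$. Linear algebra then gives $\mathbf{u}$.
\end{prf}

\begin{lem}\label{lem:large}
Fix integers $K\geq2$, $B\geq1$ and $h\geq7$. Suppose that for all
sufficiently large $m$ there is a $(q,R,T)$ labelling scheme on
$Z_m$ with $q\leq m/K+B$, $R\leq m!$ and $\ln T=O(m)$. Then for
sufficiently large $n$ and $n^{1-1/(2h)}\leq d\leq(1-3/h)n$, there
are efficient $(n,M,d)$ PAs with
\[
\ln M\geq\ln n!-d\ln\frac nK-\frac nm\ln\frac{m!\,T}{R}-o(d),
\]
where the scheme is used with some $m=\Theta(n^{2/h})$.
\end{lem}
\begin{prf}
Put $w=\lfloor d/2\rfloor$ and $E=n^{1-1/h}$. Note that
$E\ln n=o(d)$. Let $\ell_2$ be the least odd prime with
$\ell_2^h\geq n$, and let $Q=\ell_2^2$. Let $\ell_1$ be the least
odd prime with $\ell_1^2\geq n/(K(Q-B))$, and put
\[
N=\ell_1^2,\qquad m=\lfloor n/N\rfloor,\qquad n'=Nm .
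\]
Then $m/K+B\leq Q$, so we can regard the labels as elements of
$F_Q$. Moreover
\begin{equation}\label{eq:param}
NQ=(1+o(1))\frac nK,\quad N=\Theta(n^{1-2/h}),\quad
m=\Theta(n^{2/h}),\quad 0\leq n-n'<N .
\end{equation}

Since $h\geq7$, we have $n'\leq\ell_1^3$ for large $n$. So
Lemma~\ref{lem:balanced} applies, with $k\geq n-d-O(E)$. Next apply
Lemma~\ref{lem:syndrome} to the Hermitian tower with parameters
$\ell_2$ and $h$, whose genus is $O(E)$. It gives a matrix $H$ over
$F_Q$ with $n'$ columns and $r\leq d+O(E)$ rows, for correcting $w$
errors.

A header now consists of a syndrome under $H$ and $N$ tags. There
are $\Gamma=Q^rT^N$ headers. We have
\[
\ln\Gamma\leq\frac2h\,n\ln n+O(n),\qquad
k\ln N\geq\frac3h\Big(1-\frac2h\Big)n\ln n-O(n).
\]
As $3(1-2/h)>2$, it follows that $N^k\geq\Gamma$ for large $n$. Put
$U=\lfloor N^k/\Gamma\rfloor$, so that $U\geq N^k/(2\Gamma)$.

\emph{Encoding.} A message is a tuple
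$(u,v_0,\ldots,v_{N-1})\in Z_U\times Z_R^N$. Let $t_c$ be the tag of
$v_c$. Let $\mathbf{z}\in F_Q^{n'}$ be the concatenation of the $N$
label words. The tuple $(u,H\mathbf{z},t_0,\ldots,t_{N-1})$ ranges
over at most $U\Gamma\leq N^k$ values, and
Lemma~\ref{lem:balanced} encodes it as a balanced word $\mathbf{a}$.
If $i$ is the position of the $j$th occurrence of the letter $c$ in
$\mathbf{a}$, counting from $j=0$, set
\[
\sigma(i)=cm+\pi_{v_c}(j).
\]
Set $\sigma(i)=i$ for $n'\leq i<n$. Then $\sigma\in S_n$.

\emph{Decoding.} Let $d(\mathbf{y},\sigma)\leq w$. The word
$(\min\{\lfloor y_i/m\rfloor,N-1\})_{i<n'}$ is within distance $w$ of
$\mathbf{a}$. So Lemma~\ref{lem:balanced} gives $u$, $H\mathbf{z}$
and the tags. Encoding these again gives $\mathbf{a}$ itself.

For each $c$ and $j$, locate the position $i$ of the $j$th
occurrence of $c$ in $\mathbf{a}$, and compute
$\phi_{t_c,j}(y_i\bmod m)$. This is the corresponding entry of
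$\mathbf{z}$ whenever $y_i=\sigma(i)$. We obtain a word within
distance $w$ of $\mathbf{z}$, and Lemma~\ref{lem:syndrome} gives
$\mathbf{z}$. Finally $\mathbf{z}$ and the tags give
$v_0,\ldots,v_{N-1}$.

\emph{Size.} Since $M=UR^N$, we have
\[
\ln M\geq k\ln N-r\ln Q+N\ln m!-N\ln\frac{m!\,T}{R}-\ln2 .
\]
By (\ref{eq:param}),
\[
N\ln m!\geq n'(\ln m-1)\geq n\ln m-n-O(N\ln n),
\]
and $n\ln(Nm)=n\ln n-O(N)$. Therefore
\[
\ln M\geq n\ln n-n-d\ln(NQ)-\frac nm\ln\frac{m!\,T}{R}-O(E\ln n).
\]
Stirling's formula and (\ref{eq:param}) give the stated bound.
\end{prf}

\emph{Proof of Theorem~\ref{thm:main}:} Let
$h=\max\{7,\lceil3/\epsilon\rceil\}$ and $\beta=1-1/(2h)$. If
$d\leq n^{\beta}$, use Lemma~\ref{lem:small}. If $d>n^{\beta}$, use
Lemma~\ref{lem:large} with $K=2$, $B=1$ and the scheme of
Lemma~\ref{lem:forest}. For that scheme
\[
\frac nm\ln\frac{m!\,T_m}{R_m}=O\Big(\frac{n\ln n}{\sqrt m}\Big)
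=O(n^{1-1/h}\ln n)=o(d).
\]
In both cases
\[
\ln M\geq\ln n!-d\ln\frac n2-o(d)-O(\sqrt n\ln n).
\]
If $C$ is large enough in terms of $\epsilon$ and
$d\geq C\sqrt n\ln n$, the two error terms together are at most
$d\ln(2/(2-\epsilon))$ for large $n$.\hfill QED.

\begin{lem}\label{lem:gamma}
The function $\gamma$ is positive and continuous on $(0,1)$. The
maximum that defines $\gamma(\delta)$ is attained at some
$K<e/(1-\delta)$.
\end{lem}
\begin{prf}
Put $\tau=1-\delta$ and $\kappa_K=\frac1{K-1}-\ln\frac K{K-1}$. Then
\[
\gamma_K(\delta)=\tau\ln\frac e{K\tau}-\kappa_K,\qquad
0<\kappa_K\leq\frac1{2(K-1)^2}.
\]
The function $\gamma_2$ is concave and tends to $0$ as $\delta\to0$,
and $\gamma_2(1/2)=\ln2-1/2>0$. So it is positive on $(0,1/2]$.

For $\delta>1/2$, take $K=\lfloor1/\tau\rfloor\geq2$. Then
\[
\gamma_K(\delta)\geq\tau-\kappa_K>\frac1{K+1}-\kappa_K .
\]
This is positive for $K=2$ because $\kappa_2=1-\ln2<1/3$. It is
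positive for $K\geq3$ because $2(K-1)^2>K+1$.

Finally, $\gamma_K(\delta)<0$ when $K\tau\geq e$. So on any compact
subinterval of $(0,1)$, $\gamma$ is the maximum of finitely many
continuous functions.
\end{prf}

\emph{Proof of Theorem~\ref{thm:linear}:} Positivity is given by
Lemma~\ref{lem:gamma}. Put $\delta=d/n$ and $\tau=1-\delta$, and fix
an integer $K$ with $2\leq K<e/\epsilon$. Use Lemma~\ref{lem:large}
with $h=\max\{7,\lceil3/\epsilon\rceil\}$ and the scheme of
Lemma~\ref{lem:cells} for $\eta=\epsilon/2$. We get
\[
\ln M\geq\tau n\ln n+(\delta\ln K-1-b_K-\epsilon/2)n-o(n).
\]
By (\ref{eq:GV}),
\[
\ln G(n,d)=\tau n\ln n+(\tau\ln\tau-\tau)n+O(\ln n).
\]
Since $\delta\ln K-1-b_K-\tau\ln\tau+\tau=\gamma_K(\delta)$, we
obtain $M\geq e^{(\gamma_K(\delta)-\epsilon)n}G(n,d)$ for large $n$.
The algorithms compute $M$ for each of the finitely many values of
$K$ and use the best. By Lemma~\ref{lem:gamma}, this gives the
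theorem.\hfill QED.

\section{Lower Bounds for Certain Ranges of the Distance}
We now compare Theorem~\ref{thm:main} with the Gilbert-Varshamov
bound. By (\ref{eq:GV}), $n!/G(n,d)\geq(n-d)^{d-1}/3$. So the PAs of
Theorem~\ref{thm:main} satisfy
\begin{equation}\label{eq:compare}
\frac{M}{G(n,d)}\geq\frac1{3n}\Big((2-\epsilon)\Big(1-\frac dn\Big)\Big)^{d}.
\end{equation}

\emph{Proof of Theorem~\ref{thm:power}:} For large $n$, the distance
$d=\lceil n^{\alpha}\rceil$ lies in the range of
Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$.
Since $d/n\to0$ and $(3n)^{1/d}\to1$, the result follows from
(\ref{eq:compare}).\hfill QED.

\begin{cor}\label{cor:all}
Fix $0<\epsilon<1/2$. There is a constant $c>0$ such that, for all
sufficiently large $n$ and all $d$ with
$n^{1/2+\epsilon}\leq d\leq(1-\epsilon)n$, there are efficient
$(n,M,d)$ PAs with
\[
M\geq e^{cd}\,\frac{n!}{V(n,d-1)} .
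\]
\end{cor}
\begin{prf}
For $d\leq n/4$, use (\ref{eq:compare}) with $1/10$ in place of
$\epsilon$. It gives $M/G(n,d)\geq1.4^d$ for large $n$. For
$d\geq n/4$, let $\gamma_0$ be the minimum of $\gamma$ on
$[1/4,1-\epsilon]$, which is positive by Lemma~\ref{lem:gamma}.
Apply Theorem~\ref{thm:linear} with
$\min\{\epsilon,1/4,\gamma_0/2\}$ in place of $\epsilon$. It gives
$M/G(n,d)\geq e^{\gamma_0n/2}$.
\end{prf}

Table~\ref{table:compare} compares the bounds for $d=\delta n$. Each
entry is the limiting value of $\frac1n\ln(\mbox{bound}/G(n,d))$. The
lower bounds are rounded down and the upper bounds are rounded up.
The value for Proposition~\ref{prop:basic} is
$-\delta\ln\delta-(1-\delta)\ln(1-\delta)$.

\begin{table}[h]
\centering
\caption{Comparison of exponents above the Gilbert-Varshamov bound
for $d=\delta n$}\label{table:compare}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\delta$&$0.1$&$0.3$&$0.5$&$0.7$&$0.9$\\
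\hline
Best of~\cite{Frankl77,Yang08,Tait13} and Proposition~\ref{prop:coset}
&$0$&$0$&$0$&$0$&$0$\\
Theorem~\ref{thm:linear}, $\gamma(\delta)$
&$0.064$&$0.157$&$0.202$&$0.237$&$0.145$\\
\quad attained at $K=$&$2$&$2$&$3$&$3$&$4$\\
Upper bound of Proposition~\ref{prop:basic}
&$0.326$&$0.611$&$0.694$&$0.611$&$0.326$\\
\hline
\end{tabular}
\end{table}

\emph{Remark:} Two gaps remain. First, we prove no improvement for
$d\leq\sqrt n$. The curve used in Section~III has about twice as
many points as its field has elements, and the Hasse-Weil bound
forces any such curve to have genus $\Omega(\sqrt n)$. Second, our
PAs do not reach the upper bound of Proposition~\ref{prop:basic},
which exceeds $G(n,d)$ by a factor of order $\binom n{d-1}$. Shorter
labels alone cannot close this gap when $d=o(n)$. Every labelling
scheme has $R\leq Tq^m$, so one with $R/T\geq m!\,e^{-o(m)}$ needs
$q\geq(1-o(1))m/e$. Better schemes of this kind could therefore
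raise the base $2$ in Theorem~\ref{thm:power} at most to $e$.

\end{document}
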